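# How Many Samples Does Emphasis Need? Lower Bounds for the *a posteriori* Reparameterization of Normal Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ristad and Yianilos proved that almost every sample of $D=d(d+3)/2$ points in $\mathbb R^d$ is universal: reweighting it, with unnormalized covariances, reproduces the *a posteriori* class functions of any normal mixture. Since each of the $k$ classes has its own weights, counting parameters leaves open the possibility that $(1-1/k)D$ points suffice.

We show that their sample size is optimal. For every $k\ge2$, it is the least size at which almost every sample is universal. For $k\ge 8$, in every dimension, no smaller sample is universal, and we characterize the samples that are. For two classes some smaller samples do suffice, but normally distributed data allow little saving. With high probability, $n$ normal points leave unexplained a fraction $(1\pm\epsilon)(1-n/D)$ of the variance of an isotropic random log-odds function, provided $d+2\le n\le D-C_\epsilon d\log^2d$. To first order, the $2n$ weights then do no better than a fixed linear space of dimension $n$.

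**Keywords:** *Normal Mixtures, Emphasis Reparameterization, Quadratic Discriminants, Weighted Least Squares, Lower Bounds.*

## 1 Introduction

A normal mixture with $k$ components defines a probabilistic classifier on $\mathbb R^d$. Its *class functions* are the *a posteriori* probabilities of the components. Ristad and Yianilos [9] proposed to search over such classifiers by varying the weight, or *emphasis*, placed on the points of a sample $S=\{s_1,\dots,s_n\}$. Weights $\gamma_i\ge0$ generate a normal density through

$$m=\sum_i\gamma_i,\qquad \mu=\frac1m\sum_i\gamma_is_i,\qquad \Sigma=\sum_i\gamma_i(s_i-\mu)(s_i-\mu)^T. \tag{1}$$

Each class has its own weights, and the mixing coefficients are free. We call $S$ *$k$-universal* if the class functions of every $k$-component normal mixture arise in this way.

Theorem 2 of [9] shows that almost every sample of size
$$D=d(d+3)/2$$
is $k$-universal for all $k$. Our subject is the converse:

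> Can a smaller sample do the same work?

The class functions have $(k-1)D$ degrees of freedom beyond the mixing coefficients, and there are $kn$ weights. So $n\ge(1-1/k)D$ is necessary. This forces $n\ge D$ only when $k>D$, and for two classes it leaves a factor of two.

We know of no better lower bound in the literature. The negative result in [9] concerns the more restrictive scheme in which $\Sigma$ is divided by $m$. Later work on the equivalence of normal and log-linear classifiers [4] does not require the parameters to come from a sample.

Theorem 1 of section 3 replaces the condition $k>D$ by $k\ge8$. For such $k$, a sample is universal exactly when it does not lie on two linearly independent quadrics. Every sample with fewer than $D$ points therefore fails.

Section 4 turns to two classes, where this characterization is false for $d\ge 2$: there is an open set of universal samples of size $D-d+1$. Nevertheless, theorem 2 constructs an open set of samples of size $D-1$ that are not universal. So the size in the almost-everywhere statement of [9] cannot be lowered by even one point, for any $k\ge2$.

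These samples are specially arranged, which raises a second question:

> How much can be saved on typical data with two classes?

Theorem 3 of section 5 shows that normal data save at most $O(d\log^2d)$ points. Below that size it determines the approximation error for a typical target, up to a factor $1\pm\epsilon$. The threshold is thus asymptotic to $d^2/2$, twice the parameter count. By comparison, the threshold for fitting an ellipsoid to normal points was recently shown to be $d^2/4$ [2, 5, 7]. That problem involves the same random rank-one matrices, but is convex. Ours involves differences of inverses of their positive combinations, with no bound on condition numbers.

## 2 Emphasis as Matrix Inversion

This section restates the problem in terms of moment matrices. Their inverses are familiar from the theory of Christoffel functions [6].

Write $\hat x=(1,x)\in\mathbb R^{d+1}$. Identify the polynomials of degree at most two with the space $\mathcal Q$ of symmetric $(d+1)\times(d+1)$ matrices, by $q(x)=\hat x^Tq\hat x$. Then $\dim\mathcal Q=D+1$. The constant polynomial $1$ is $E=ee^T$, where $e=(1,0,\dots,0)^T$. The lower right $d\times d$ block of $q$ is denoted $H_q$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Frobenius inner product and norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm.

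The *moment matrix* of the weights in Eq. 1 is
$$M=\sum_i\gamma_i\hat s_i\hat s_i^T=m\hat\mu\hat\mu^T+\operatorname{diag}(0,\Sigma).$$
We call $m$ its *mass*. The matrix is *admissible* if $\Sigma$, or equivalently $M$, is positive definite. Block inversion then gives
$$M^{-1}=E/m+Q,\qquad Q(x)=(x-\mu)^T\Sigma^{-1}(x-\mu). \tag{2}$$

**Definition 1** *A target is a tuple $(q_1,\dots,q_k)\in\mathcal Q^k$. It is expressible if there are admissible $M_1,\dots,M_k$ with*
$$M_a^{-1}-M_b^{-1}\in q_a-q_b+\mathbb RE\qquad\text{for all }a,b.$$

A target specifies class functions proportional to $e^{-q_a(x)/2}$. Adding one large multiple of $x^Tx$ to all the $q_a$ shows that these belong to a normal mixture. The mixing coefficients absorb additive constants. So by Eq. 2, $S$ is $k$-universal exactly when every target is expressible.

Rescaling the weights shows that positive multiples of expressible targets are expressible. Universality is preserved by adding points or removing classes.

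Put
$$\mathcal L=\operatorname{span}\{\hat s_i\hat s_i^T\},\qquad \mathcal Z=\mathcal L^\perp=\{y\in\mathcal Q: y(s_i)=0\text{ for all }i\}.$$
Thus $\dim\mathcal Z\ge D+1-n$.

For positive definite $M,M'$, the form $\langle p,q\rangle_{M,M'}=\operatorname{tr}(pMqM')$ is an inner product on $\mathcal Q$. If the two matrices have weights $\gamma,\gamma'$, then
$$\langle p,q\rangle_{M,M'}=\sum_{i,j}\gamma_i\gamma'_j\,p_{ij}q_{ij},\qquad\text{where } q_{ij}=\hat s_i^Tq\hat s_j. \tag{3}$$
In this notation $E_{ij}=1$, and $y_{ii}=0$ for $y\in\mathcal Z$. Since $M(M^{-1}-M'^{-1})M'=M'-M$ lies in $\mathcal L$,
$$\langle y,\;M^{-1}-M'^{-1}\rangle_{M,M'}=0\qquad\text{for all }y\in\mathcal Z. \tag{4}$$

These inner products can be arbitrarily ill-conditioned, but their projections remain bounded. This is an instance of a known fact about weighted least squares, which goes back to Dikin; see [1, 3].

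**Proposition 1** *Fix $S$ and a subspace $\mathcal F\subseteq\mathcal Q$. There is a constant $C$ such that, for all admissible $M,M'$, the $\langle\cdot,\cdot\rangle_{M,M'}$-orthogonal projection $\Pi$ onto $\mathcal F$ satisfies $|\Pi q|\le C|q|$.*

**proof:** By Eq. 3, $\Pi q$ is a weighted least squares solution $z\in\mathcal F$ of the equations $z_{ij}=q_{ij}$, and the normal matrix is nonsingular. Cramer's rule and the Cauchy–Binet formula express $z$ as a convex combination of the solutions of the nonsingular square subsystems [1]. There are finitely many of these solutions. Each is linear in $q$ and independent of the weights. □

## 3 Eight Classes Require a Full Sample

The idea of this section is to place eight classes in a plane inside $\mathcal Z$, in two distant groups of four. The distance forces one group to have small masses. Classes of small mass must lie close to a convex arc, which is impossible if one of them is surrounded by the other three.

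For the next two propositions, fix an affinely spanning sample and a two-dimensional subspace $J\subseteq\mathcal Z$. Constants may depend on both.

**Proposition 2** *Let $M,M'$ be admissible, with masses $m,m'$. Suppose that $M^{-1}-M'^{-1}=v+tE+W$, where $v\in J$ and $|W|\le1$. Then*
$$|v|\le C\left(1+\frac1{\min(m,m')}\right).$$

**proof:** Project onto $J$ using $\langle\cdot,\cdot\rangle_{M,M'}$. Eq. 4 gives $v=-\Pi(tE+W)$, so $|v|\le C(|t|+1)$ by proposition 1.

Next, multiply the hypothesis by $M$ and take traces:
$$tm+\operatorname{tr}(MW)=d+1-\operatorname{tr}(MM'^{-1})\le d+1.$$
Since $|M|\le Cm$, we get $t\le(d+1)/m+C$. Exchanging the two matrices gives $-t\le(d+1)/m'+C$. □

Choose a basis $v_1,v_2$ of $J$, and put $v_3=-v_1-v_2$ and $v_0=0$. Then $v_0$ is interior to the triangle $v_1v_2v_3$.

**Proposition 3** *There is no sequence of admissible quadruples $(M_0,\dots,M_3)$ along which all four masses tend to zero and*
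$$M_a^{-1}-M_0^{-1}\in v_a+\mathbb RE+o(1)\qquad(a=1,2,3).$$

**proof:** Suppose there is one. Let $m_a,\mu_a,\Sigma_a,Q_a$ belong to $M_a$, and abbreviate $\mu=\mu_0$, $\Sigma=\Sigma_0$. By Eq. 2,
$$V_a:=Q_a-Q_0=v_a+c_aE+o(1)$$
for some scalars $c_a$. We have $V_a(\mu)\ge0\ge V_a(\mu_a)$, and all means lie in the convex hull of $S$. Hence $c_a$ and $V_a$ are bounded.

Define the auxiliary matrix
$$N_a=m_a\hat\mu\hat\mu^T+\operatorname{diag}(0,\Sigma).$$
It is positive definite, and $M_a^{-1}-N_a^{-1}=V_a$. Also $N_a\to0$, because $|\Sigma|\le Cm_0$.

Let $J^+=J\oplus\mathbb RE$, and define $z_a\in J^+$ by
$$\langle y,z_a\rangle_{N_a,N_a}=\operatorname{tr}\,y(N_a-M_a)\qquad\text{for all }y\in J^+. \tag{5}$$
Let $\zeta_a$ be the $J$-component of $z_a$. We show that $\zeta_a\to v_a$, and then that the four $\zeta_a$ lie on a convex arc.

For the first claim, drop the index $a$. From $M^{-1}-N^{-1}=V$ we obtain
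$$N=M(I+VN)=(I+NV)M,\qquad N-M=M(V+VNV)M.$$
Put $Tq=(I+VN)q(I+NV)$. Eq. 5 becomes
$$\Pi Tz=\Pi(V+VNV),$$
where $\Pi$ is the $\langle\cdot,\cdot\rangle_{M,M}$-orthogonal projection onto $J^+$. Here $T$ tends to the identity and $\Pi$ is bounded by proposition 1. So the restriction of $\Pi T$ to $J^+$ tends to the identity. The right side is bounded and equals $v+cE+o(1)$. It follows that $z=v+cE+o(1)$, and hence $\zeta_a\to v_a$.

For the second claim, expand about $\mu$:
$$\langle y,z\rangle_{N_a,N_a}=m_a^2\,y(\mu)z(\mu)+m_aG_1(y,z)+G_0(y,z),$$
where
$$G_1(y,z)=\tfrac12\nabla y(\mu)^T\Sigma\nabla z(\mu),\qquad G_0(y,z)=\operatorname{tr}(H_y\Sigma H_z\Sigma).$$
Both forms are positive semidefinite and ignore additive constants. Moreover $G_0$ is positive definite on $J$, since no nonzero affine function vanishes on $S$.

Taking $y=E$ in Eq. 5 gives $z_a(\mu)=0$. For $y\in J$ we have $\operatorname{tr}(yM_a)=0$, and therefore
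$$G_0(y,\zeta_a)+m_aG_1(y,\zeta_a)=\operatorname{tr}(H_y\Sigma)+m_a\,y(\mu).$$
The coefficients of this system depend on $a$ only through $m_a$.

For each term of the sequence, choose a $G_0$-orthonormal basis of $J$ that diagonalizes $G_1$. In this basis all four $\zeta_a$ lie on one curve
$$m\longmapsto\left(\frac{\alpha_1+\beta_1m}{1+\lambda_1m},\ \frac{\alpha_2+\beta_2m}{1+\lambda_2m}\right),\qquad m>0,$$
with $\lambda_1,\lambda_2\ge0$. If either coordinate is constant, the curve lies on a line. Otherwise it is the graph of a fractional linear function over an open interval containing no pole, and such a function is convex or concave.

In either case no point of the curve is interior to a triangle with vertices on the curve. This property does not depend on the basis, and it contradicts $\zeta_a\to v_a$. □

**Theorem 1** *Let $d\ge1$ and $k\ge8$. A sample in $\mathbb R^d$ is $k$-universal if and only if $\dim\mathcal Z\le1$. If $\dim\mathcal Z\ge2$, and in particular if $n<d(d+3)/2$, then a nonempty open set of targets is inexpressible.*

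**proof:** Suppose $\dim\mathcal Z\ge2$. It suffices to treat $k=8$. We may assume that $S$ spans affinely, since otherwise no weights are admissible. Consider the targets
$$(v_0,\ v_1,\ v_2,\ v_3,\ \ v_0+Rv_1,\ v_1+Rv_1,\ v_2+Rv_1,\ v_3+Rv_1).$$
Suppose that for every large integer $R$, some expressible target lies within $1/R$ of this one in each component. Apply proposition 2 to the heaviest class among the first four and the heaviest among the last four. One of the two has mass $O(1/R)$, and so does every class in its group. These groups form a sequence forbidden by proposition 3. Hence, for some $R$, a whole ball of targets is inexpressible.

The other direction is essentially the theorem of [9], and we include a short proof. Suppose $\dim\mathcal Z\le1$. Then $S$ spans affinely, because a hyperplane lies on $d+1$ independent quadrics. Choose strictly positive weights. If $\mathcal Z=\mathbb Ry$ with $y\ne0$, choose them so that $y(\mu)\ne0$.

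The admissible matrices include a neighborhood of $M$ in $\mathcal L$, and the differential of inversion has image $M^{-1}\mathcal LM^{-1}$. If $\mathcal Z=0$, this image is $\mathcal Q$. Otherwise it is a hyperplane that misses $E$, since $MEM=m^2\hat\mu\hat\mu^T$ is not orthogonal to $y$. In both cases the inverses cover an open set modulo $\mathbb RE$. So all small targets are expressible, and by scaling all targets are. □

## 4 The Two-Class Case

With two classes only the difference $q=q_1-q_2$ matters; the log-odds function is $-q/2$. The expressible differences form the cone
$$\mathcal R=\{M_1^{-1}-M_2^{-1}+tE:\ M_1,M_2\text{ admissible},\ t\in\mathbb R\}.$$

We first show that theorem 1 does not extend to this case. The reason is that weight added at the mean changes the mass without changing the density.

**Proposition 4** *Suppose that $s_1$ is interior to the convex hull of the other sample points, and that the matrices $(s_i-s_1)(s_i-s_1)^T$ span the symmetric $d\times d$ matrices. Then $S$ is 2-universal.*

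**proof:** Translate so that $s_1=0$, and choose $\gamma_2,\dots,\gamma_n>0$ with $\sum\gamma_is_i=0$. Two different positive values of $\gamma_1$ give matrices $M_a=\operatorname{diag}(m_a,\Sigma)$ with $m_1\ne m_2$. Their inverses differ by a multiple of $E$.

Modulo $\mathbb RE$, the space $M_a^{-1}\mathcal LM_a^{-1}$ consists of the matrices whose lower right and lower left blocks are
$$\Sigma^{-1}\Big(\sum c_is_is_i^T\Big)\Sigma^{-1}\qquad\text{and}\qquad m_a^{-1}\Sigma^{-1}\sum c_is_i,\qquad c\in\mathbb R^n.$$
The first block can be arbitrary. Subtracting the two versions with the same $c$ cancels it and gives an arbitrary second block. So $(M_1,M_2)\mapsto M_1^{-1}-M_2^{-1}$ is a submersion modulo $\mathbb RE$ at this pair. The cone $\mathcal R$ therefore contains a neighborhood of zero, and equals $\mathcal Q$. □

For $d\ge2$ these hypotheses hold on a nonempty open set of samples of size $d(d+1)/2+1=D-d+1$. One might then expect almost every sample of that size to be 2-universal. This fails even at size $D-1$, because of the following obstruction.

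**Proposition 5** *Let $d\ge2$ and $p,y\in\mathcal Z$. Suppose that the numbers $p_{ij}$, $i<j$, are positive and distinct, and that $y_{ij}/p_{ij}$ is a strictly decreasing function of $p_{ij}$. Then $p\notin\mathcal R$.*

**proof:** Suppose $M^{-1}-M'^{-1}=p+tE$. Extend the given function to a strictly decreasing $\phi:\mathbb R\to\mathbb R$. Apply Eqs. 3 and 4 to $y-\phi(-t)p\in\mathcal Z$:
$$\sum_{i\ne j}\gamma_i\gamma_j'\,p_{ij}\,\big(\phi(p_{ij})-\phi(-t)\big)(p_{ij}+t)=0.$$
Every term is nonpositive. A term of positive weight vanishes only if $p_{ij}=-t$, which holds for at most one unordered pair. But each weight vector has at least three positive entries, so at least two unordered pairs have positive weight. □

**Theorem 2** *For every $d\ge1$ and $1\le n<d(d+3)/2$, there is a nonempty open set of samples in $(\mathbb R^d)^n$ that are not 2-universal. Consequently, for every $k\ge2$, the least size at which almost every sample is $k$-universal is exactly $d(d+3)/2$.*

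**proof:** The consequence follows from the first assertion and theorem 1, since almost every sample of size at least $D$ has $\dim\mathcal Z\le1$. For the first assertion it suffices to take $n=D-1$, as points may then be deleted. If $d=1$, then $n=1$ and no weights are admissible.

*The case $d=2$.* Let $s_1,\dots,s_4$ be the vertices, in cyclic order, of any strictly convex quadrilateral. Let $p$ be the product of the equations of its diagonals, with sign chosen so that
$$p_{12},\,p_{34}>0,\qquad p_{23},\,p_{14}<0,\qquad p_{13}=p_{24}=0.$$
Suppose $M^{-1}-M'^{-1}=p+tE$.

Let $y$ be the product of the equations of the sides $s_2s_3$ and $s_1s_4$, both taken nonnegative on $S$. Then $y\in\mathcal Z$, all $y_{ij}\ge0$, $y_{23}=y_{14}=0$, and $y_{12},y_{34}>0$. Each weight vector has at most one zero, so one of the pairs $\{1,2\}$, $\{3,4\}$ has positive weight in Eq. 3. Hence $\langle y,p\rangle_{M,M'}$ and $\langle y,E\rangle_{M,M'}$ are both positive, and Eq. 4 gives $t<0$. The same argument with the other two sides gives $t>0$, a contradiction.

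*The case $d\ge3$.* The quadratics
$$p=x_1x_3-x_2^2+1,\qquad y=x_2-x_1^2$$
vanish on
$$X=\{(u,\ u^2,\ u^3-u^{-1},\ w):\ u>1,\ w\in\mathbb R^{d-3}\}.$$
For points of $X$ with first coordinates $u_i$, direct calculation gives
$$y_{ij}=\tfrac12(u_i-u_j)^2,\qquad p_{ij}=y_{ij}\Big(u_iu_j-\frac1{u_iu_j}\Big).$$
Take $u_i=R^{2^i}$. For $i<j$, as $R\to\infty$,
$$p_{ij}\sim\tfrac12R^{\,2^i+3\cdot2^j},\qquad y_{ij}/p_{ij}\sim R^{-(2^i+2^j)}.$$
Both $2^i+3\cdot2^j$ and $2^i+2^j$ increase strictly in the lexicographic order of $(j,i)$. So for large $R$ the conditions of proposition 5 hold. They consist of finitely many strict inequalities.

It remains to move the points off $X$. Put $f=u^3-u^{-1}$. The four functions $1,u,u^2,f$ are independent. Their ten pairwise products span a space of dimension eight, with basis
$$1,\ u,\ u^2,\ u^3,\ u^4,\ f,\ u^2f,\ f^2.$$
The free coordinates $w$ introduce no further relations. So the restrictions of quadratics to $X$ form a space of dimension $D-1$.

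The determinant of a basis of this space, evaluated at $D-1$ points of $X$, is a nonzero analytic function of their parameters. We can therefore make it nonzero by a small perturbation within $X$ that preserves the inequalities. The evaluation map $\mathcal Q\to\mathbb R^{D-1}$ is then onto, so its kernel varies continuously with the sample. Every nearby sample in $(\mathbb R^d)^{D-1}$ thus lies on quadrics $p',y'$ close to $p,y$, and proposition 5 applies to it. □

## 5 The Limitations of Random Samples

We now measure how far a typical two-class target is from being expressible. Put
$$\operatorname{err}(q)=\inf_{V\in\mathcal R}|q-V|^2=\tfrac12\inf_{V\in\mathcal R}\operatorname{Var}\big(q(x)-V(x)\big),\qquad x\sim N(0,I_d).$$
The two expressions agree because $\mathcal R$ is invariant under adding constants.

We take $q$ to be a standard normal vector in the Euclidean space $\mathcal Q$. Then $\frac12\operatorname{Var}_x q(x)$ is chi-square with $D$ degrees of freedom. So $\operatorname{err}(q)/D$ is asymptotically the fraction of the variance of the log-odds that emphasis cannot explain.

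Throughout this section $n\le D$, and $S$ consists of independent $N(0,I_d)$ points together with at most one arbitrary point. Fix $0<\delta<1/100$. Constants, including those in $O(\cdot)$, depend only on $\delta$. Let $\ell=\lceil C_0d\rceil$ with $C_0$ sufficiently large. We use standard Gaussian concentration and matrix norm bounds, as found in [11].

**Proposition 6** *With probability at least $1-e^{-d}$, every set $\alpha$ of $\ell$ normal sample points satisfies*
$$\frac1\ell\sum_{i\in\alpha}\hat s_i\hat s_i^T=I+\Delta_\alpha+F_\alpha,\qquad\|\Delta_\alpha\|\le\delta,\qquad\|F_\alpha\|_*\le\kappa,$$
*where $\Delta_\alpha,F_\alpha$ are symmetric and $\kappa=O(\log d)$.*

**proof:** Let $G$ have rows $\hat s_i^T/\sqrt\ell$, $i\in\alpha$. Let $\mathcal O$ be the set of matrices whose singular values all lie in $[1-\delta/4,1+\delta/4]$. For large $C_0$, we have $G\in\mathcal O$ with probability at least $1/2$.

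By Gaussian isoperimetry, the Frobenius distance from $G$ to $\mathcal O$ exceeds $u$ with probability at most $e^{-\ell u^2/2}$. Take $u^2=2\log n+2$. A union bound over at most $n^\ell$ sets leaves failure probability $e^{-\ell}$.

Let $h_j$ be the distance from the singular value $\sigma_j$ of $G$ to the interval above. The vector of singular values is 1-Lipschitz in the Frobenius norm, so $\sum h_j^2\le u^2$. If $|\sigma_j^2-1|>\delta$, then $h_j\ge\delta/12$, and hence $|\sigma_j^2-1|=O(h_j^2)$. Take $F_\alpha$ to be the spectral part of $G^TG-I$ belonging to these indices. □

Fix a sample with this property, and let $\mathcal D$ consist of $0$ and all the $\Delta_\alpha$. It has $e^{O(d\log d)}$ elements. We next split arbitrary weights into a sparse part and a flat part, in the spirit of the decomposition of vectors in [10].

**Proposition 7** *Every admissible $M$ can be written as $M=A+\tau\Delta$, where $\tau\ge0$ and the following hold.*

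1. *$A=\sum_{i\in\beta}c_i\hat s_i\hat s_i^T+\tau(I+F)$ is positive definite, $\beta$ has at most $\ell+1$ elements, and $F$ is symmetric of rank $O(\log d)$.*
2. *If $P$ is the orthogonal projection onto $\ker F$, then $A\succeq\tau P$ and $P\Delta=\Delta$.*
3. *$\|\Delta\|\le2\delta$, and $|\Delta-\bar\Delta|=O(\log d)$ for some $\bar\Delta\in\operatorname{conv}\mathcal D$.*

**proof:** If fewer than $\ell$ normal points have positive weight, take $\tau=0$ and $F=\Delta=0$. Otherwise let $\theta$ be the $\ell$th largest weight on a normal point. With $i$ ranging over the normal points, put
$$\tau=\sum_i\min(\gamma_i,\theta),\qquad w_i=\min(\gamma_i,\theta)/\tau,\qquad B=\sum_iw_i\hat s_i\hat s_i^T.$$
Then $M-\tau B$ is a nonnegative combination of at most $\ell+1$ matrices $\hat s_i\hat s_i^T$.

The probability vector $w$ has entries at most $1/\ell$, so it is a convex combination of uniform distributions on $\ell$-sets. Hence $B=I+\bar\Delta+\bar F$, with $\bar\Delta\in\operatorname{conv}\mathcal D$ and $\|\bar F\|_*\le\kappa$.

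Split $B-I=F+\Delta$ spectrally, giving $F$ the eigenvalues of absolute value greater than $2\delta$. Pairing $B-I$ with the matrix sign of $F$ yields
$$\|F\|_*\le\delta\operatorname{rank}F+\kappa\le\tfrac12\|F\|_*+\kappa.$$
Thus $\|F\|_*\le2\kappa$ and $\operatorname{rank}F\le\kappa/\delta$. Also $|\Delta-\bar\Delta|=|\bar F-F|\le3\kappa$.

Finally, $I+F$ agrees with $B$ on the range of $F$, and with $I$ on its kernel. So $I+F\succeq P$ and $I+F\succeq B/(1+2\delta)$. Therefore $A\succeq\tau P$ and $A\succeq M/(1+2\delta)\succ0$. □

The next proposition shows that each element of $\mathcal R$, after a small distortion, is orthogonal to a large subspace drawn from a small family.

**Proposition 8** *To each $V\in\mathcal R$ one can assign an orthogonal projection $\Pi$ on $\mathcal Q$, matrices $Y_1,Y_2$ with $\|Y_a\|\le1$, and matrices $\Delta_1,\Delta_2$ satisfying part 3 of proposition 7, such that $\operatorname{rank}\Pi\ge D-n-O(d\log d)$ and*
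$$\big\langle g,\ (I+Y_1\Delta_1)\,V\,(I+Y_2\Delta_2)^T\big\rangle=0\qquad\text{for all }g\in\operatorname{range}\Pi. \tag{6}$$
*The triples $(\Pi,Y_1,Y_2)$ that occur have a subset $\mathcal N$ of size $e^{O(d\log^2d)}$ that approximates each of them to within $O(d^{-8})$ in operator norm.*

**proof:** Write $V=M_1^{-1}-M_2^{-1}+tE$, and decompose both matrices by proposition 7. Put
$$X_a=\tau_aA_a^{-1}\Delta_a,\qquad Y_a=\tau_aP_aA_a^{-1}P_a,\qquad u_a=(I+X_a)e.$$
Part 2 of that proposition gives $\|Y_a\|\le1$ and $P_a(I+X_a)=P_a(I+Y_a\Delta_a)$. Since $M_a=A_a(I+X_a)$,
$$(I+X_1)V(I+X_2)^T=A_1^{-1}(M_2-M_1)A_2^{-1}+t\,u_1u_2^T. \tag{7}$$

Let $\Pi$ project onto the space of $g\in\mathcal Q$ satisfying
$$gF_1=gF_2=0,\qquad gu_1=0,\qquad \hat s_i^TA_1^{-1}gA_2^{-1}\hat s_i=0\quad(1\le i\le n). \tag{8}$$
These conditions have rank at most $n+O(d\log d)$. Any such $g$ is orthogonal to the right side of Eq. 7, and satisfies $g=P_1gP_2$. Eq. 6 follows.

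It remains to count the triples. There are $e^{O(d\log d)}$ choices of $\beta_1,\beta_2$. Once these are fixed, the triple is determined by $h=O(d\log d)$ real parameters. They are the coefficients $c_i$ and $\tau$ of both matrices, the vector $u_1$, and the nonzero eigenvalues and corresponding eigenvectors of $F_1,F_2$, padded with zeros to a fixed number.

Replace the inverses in Eq. 8 by adjugates. Each of $P_1,P_2,\Pi$ is then the projection onto the kernel of a positive semidefinite matrix $\Gamma$ of order at most $D+1$, whose entries are polynomials of degree $d^{O(1)}$ in the parameters. If $\Gamma$ has rank $j$, that projection is
$$\frac1{e_j}\sum_{i=0}^j(-1)^ie_{j-i}\,\Gamma^i.$$
Here $e_i$ is the $i$th elementary symmetric function of the eigenvalues of $\Gamma$, a polynomial in its entries.

Fix the three ranks, in one of $d^{O(1)}$ ways. In fixed orthonormal bases, all entries of the triple are now rational functions of degree $d^{O(1)}$. At the parameters that occur, they have positive denominators and values in $[-1,1]$. Comparing every entry with every multiple of $d^{-10}$ in $[-1,1]$ amounts to finding the signs of $d^{O(1)}$ polynomials.

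The sign-pattern theorem [8, 12] states that $s\ge h$ real polynomials of degree at most $p$ in $h$ variables have at most $(Cps/h)^h$ sign vectors in $\{-,0,+\}^s$, with $C$ absolute. Here this number is $e^{O(d\log^2d)}$. Keep one triple for each sign vector that occurs. Triples with the same sign vector differ by at most $d^{-10}$ in each entry, and hence by $O(d^{-8})$ in operator norm. □

**Theorem 3** *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. Let $d\ge2$ and*
$$d+2\le n\le D-C_\epsilon\,d\log^2d.$$
*Let $S$ have $n$ points, consisting of independent $N(0,I_d)$ points and at most one arbitrary point. Let $q$ be a standard normal vector in $\mathcal Q$, independent of $S$. Then with probability $1-O(e^{-d})$,*
$$(1-\epsilon)(D-n)\le\operatorname{err}(q)\le(1+\epsilon)(D-n).$$
*In particular, with this probability $S$ is not $k$-universal for any $k\ge2$.*

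**proof:** Put $r=D-n$. Choose $\delta$ small in terms of $\epsilon$, and then $C_\epsilon$ large. Condition on a sample satisfying proposition 6.

Fix $(\Pi,Y_1,Y_2)\in\mathcal N$ and $\Delta_1,\Delta_2\in\mathcal D$. Define
$$TW=(I+Y_1\Delta_1)W(I+Y_2\Delta_2)^T,$$
so that $|TW-W|\le3\delta|W|$. With $g=\Pi q$,
$$\langle g,Tq\rangle=\langle g,Tg\rangle+\langle g,(T-\mathrm{Id})(q-g)\rangle.$$

The first term is at least $(1-3\delta)|g|^2$. The vectors $g$ and $q-g$ are independent. So, given $g$, the second term is a centered normal variable with standard deviation at most $3\delta|g|$. It is at least $-3\delta|g|\sqrt r$ except with probability $e^{-r/2}$.

Also $\operatorname{rank}\Pi\ge(1-\delta)r$, so $|g|\ge(1-\delta)\sqrt r$ except with probability $e^{-cr}$, where $c>0$ depends only on $\delta$. Together these estimates give
$$\Big\langle\frac{\Pi q}{|\Pi q|},\,Tq\Big\rangle\ge(1-7\delta)\sqrt r. \tag{9}$$

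There are $e^{O(d\log^2d)}$ choices of the triple and of $\Delta_1,\Delta_2$. Since $r\ge C_\epsilon d\log^2d$, the estimates hold for all choices at once with probability $1-O(e^{-d})$. The left side of Eq. 9 is affine in each $\Delta_a$ separately, so the inequality extends to all $\Delta_1,\Delta_2\in\operatorname{conv}\mathcal D$. With probability $1-O(e^{-d})$ we also have $\|q\|=O(\sqrt d)$, and hence $|q|=O(d)$.

Now take any $V\in\mathcal R$, and form $\Pi$ and $T$ from the data assigned to it by proposition 8. Replacing its triple by a nearby member of $\mathcal N$ changes the left side of Eq. 9 by $O(1)$. Replacing each $\Delta_a$ by $\bar\Delta_a$ changes it by
$$O(\log d)\,\|q\|=O(\sqrt d\log d).$$
The total change is at most $\delta\sqrt r$. By Eq. 6,
$$(1-8\delta)\sqrt r\le\Big\langle\frac{\Pi q}{|\Pi q|},\,T(q-V)\Big\rangle\le(1+2\delta)^2\,|q-V|.$$
This proves the lower bound.

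For the upper bound, let $M$ have uniform weights. It is almost surely admissible. For $L\in\mathcal L$ and small $\eta>0$, the matrix
$$\eta^{-1}\big((M-\eta L)^{-1}-M^{-1}\big)$$
belongs to $\mathcal R$. So the closure of $\mathcal R$ contains the subspace $M^{-1}\mathcal LM^{-1}$. This subspace is independent of $q$ and almost surely has dimension at least $n-1$. The squared distance from $q$ to it is chi-square with at most $r+2$ degrees of freedom, and is at most $(1+\epsilon)r$ with the required probability. □

The arbitrary point lets us see that the range of $n$ is nearly the best possible. Place it at the origin, and let $n=D-d+1$. By Wendel's formula [13], the origin is interior to the convex hull of the other $d(d+1)/2$ points with probability tending to one. Their outer products almost surely span the symmetric matrices. Proposition 4 then gives $\operatorname{err}(q)=0$ for every $q$. So the term $C_\epsilon d\log^2d$ in theorem 3 cannot be replaced by $d-1$.

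## 6 Concluding Remarks

The strict EM-style emphasis of [9] is the special case of Eq. 1 in which every mass is one. All of our lower bounds therefore apply to it as well. They concern class functions on the whole space, and theorem 3 concerns the log-odds at a fresh observation. Matching class probabilities only at the sample points is a weaker requirement, which we have not addressed.

We have not determined the size of the smallest specially chosen $k$-universal sample for $2\le k\le7$. For two classes and $d\ge2$ it lies between $D/2$ and $D-d+1$. Nor do we know whether eight is the least number of classes for which theorem 1 holds, although proposition 4 shows that two is too few. For purely normal samples the two-class threshold lies between $D-O(d\log^2d)$ and $D$, and its position within that window remains open.

## References

[1] A. Ben-Tal and M. Teboulle, *A geometric property of the least squares solution of linear equations*, Linear Algebra Appl., 139 (1990), pp. 165–170.

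[2] S. de la Cerda, A. Potechin, M. Tulsiani, and J. Xu, *Sharp phase transition for ellipsoid fitting*, arXiv:2608.12415, 2026.

[3] A. Forsgren and G. Sporre, *On weighted linear least-squares problems related to interior methods for convex quadratic programming*, SIAM J. Matrix Anal. Appl., 23 (2001), pp. 42–56.

[4] G. Heigold, H. Ney, P. Lehnen, T. Gass, and R. Schlüter, *Equivalence of generative and log-linear models*, IEEE Trans. Audio, Speech, and Language Processing, 19 (2011), pp. 1138–1148.

[5] F. Koehler and Y. Sohn, *Universality and sharp thresholds for ellipsoid fitting*, arXiv:2608.27372, 2026.

[6] J. B. Lasserre and E. Pauwels, *Sorting out typicality with the inverse moment matrix SOS polynomial*, arXiv:1606.03858, 2016.

[7] T. Misiakiewicz and G. G. Wen, *The sharp SAT/UNSAT phase transition in random ellipsoid fitting*, arXiv:2608.10184, 2026.

[8] R. Pollack and M.-F. Roy, *On the number of cells defined by a set of polynomials*, C. R. Acad. Sci. Paris Sér. I, 316 (1993), pp. 573–577.

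[9] E. S. Ristad and P. N. Yianilos, *Towards EM-style algorithms for a posteriori optimization of normal mixtures*, manuscript, 1997. Earlier version: Princeton University Technical Report TR-541-96.

[10] M. Rudelson and R. Vershynin, *The Littlewood–Offord problem and invertibility of random matrices*, Adv. Math., 218 (2008), pp. 600–633.

[11] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[12] H. E. Warren, *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc., 133 (1968), pp. 167–178.

[13] J. G. Wendel, *A problem in geometric probability*, Math. Scand., 11 (1962), pp. 109–111.
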